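\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Linear Price of Stability for Simultaneous 2nd Price\\ Item Auctions with No Shill Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known welfare guarantees for simultaneous 2nd price auctions (S2PA) assume that bidders do not overbid, or that they do not underbid. We ask what S2PA achieves, with independent valuations, when bids are governed by incentives alone. We use a minimal condition, \emph{no shill bidding} (NSB): a bidder who has no value for anything bids zero. Every undominated strategy satisfies it.

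Our main result is a market with $m$ items and only unit-demand and additive bidders, in which NSB Bayes Nash equilibria exist and \emph{every one of them} obtains an $O(1/m)$ fraction of the optimal welfare. With a sufficiently small positive reserve price, the same holds for all equilibria, with no restriction on bids. For large $m$, this market has no equilibrium that satisfies no overbidding or no underbidding. In contrast, any equilibrium of simultaneous 1st price auctions obtains a $1-1/e$ fraction.

We then show what does protect S2PA, with no reserve price. For XOS valuations, every equilibrium obtains a $(1-1/e)(1-s)$ fraction, where $s$ is the largest probability that a given bidder is the unique highest bidder on a given item. If each bidder has no value for anything with probability at least $q\le 1/2$, then the worst-case price of anarchy and price of stability under NSB are both exactly $q$. Finally, if all bidders are unit-demand and the prior satisfies a full-support condition, every NSB equilibrium obtains an $\Omega(1/\sqrt{\log m})$ fraction.
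\end{abstract}

\section{Introduction}

Selling each item in its own auction is the simplest way to sell many items. In a \emph{simultaneous item auction}, each of $n$ bidders has a valuation over the subsets of $m$ items and submits one bid per item. Each item goes to its highest bidder. She pays her own bid in simultaneous first price auctions (S1PA), and the highest competing bid in simultaneous second price auctions (S2PA).

Following Christodoulou, Kov\'acs and Schapira~\cite{CKS16}, these auctions are evaluated by the fraction of the optimal welfare that they obtain in equilibrium; see the survey~\cite{RST17}. The \emph{Bayesian price of anarchy} (BPoA) is this fraction in the worst Bayes Nash equilibrium (BNE). The \emph{Bayesian price of stability} (BPoS) is this fraction in the best one. Valuations are independent throughout the paper.

\vspace{0.1in}
\noindent\textbf{BPoA of S2PA: Background.}
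The guarantees for S1PA hold in every equilibrium. Those for S2PA hold in equilibria that pass a behavioral test (Table~\ref{tbl:old}). The usual test is \emph{no overbidding} (NOB): the sum of a bidder's winning bids is at most her value for what she wins. It is used from the first papers~\cite{CKS16,BR11,FFGL13} to the most recent~\cite{KST26}. Feldman and Shabtai~\cite{FS} introduced a second test, \emph{no underbidding}, in an item version (iNUB) and a set version (sNUB). It requires a bidder to bid at least her marginal value on the items that she loses but would receive in an optimal allocation. Under NOB and sNUB together they obtain $2/3$ for XOS valuations, which exceeds the guarantee of S1PA.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Auction} & \textbf{Assumption} & \textbf{XOS} & \textbf{Subadditive}\\
\hline
S1PA & none & $1-1/e$ \cite{ST13,CKST16} & $1/2$ \cite{FFGL13,CKST16}\\
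S2PA & NOB & $1/2$ \cite{CKS16} & $1/4$ \cite{FFGL13}\\
S2PA & sNUB & $1/2$ \cite{FS} & $1/2$ \cite{FS}\\
S2PA & NOB and sNUB & $2/3$ \cite{FS} & $1/2$ \cite{FS}\\
\hline
\end{tabular}
\caption{Previous BPoA guarantees for independent valuations.}
\label{tbl:old}
\end{table}

\subsection{No Shill Bidding (NSB)}

The following equilibrium is of the kind that both tests are meant to exclude.

\begin{example}\label{ex:intro}
There are $2k+1$ items, and $2k$ of them are arranged in pairs. For each pair, one \emph{shopper} has value $1$ for getting at least one of its items. A \emph{hoarder} has value $4$ for any nonempty set. The hoarder bids $4$ on every item and the shoppers bid $0$. This is a pure Nash equilibrium with welfare $4$. The optimal welfare is $k+4$.
\end{example}

Here the hoarder overbids and the shoppers underbid. With a single item, such behavior is weakly dominated, which is a good reason to dismiss it. With several items this reason is not available. Syrgkanis and Tardos~\cite{ST13} point out that NOB does not follow from dominance in simultaneous auctions, and that the set of NOB equilibria might be empty; see also~\cite[Appendix~C]{FFGL13}. The dominance argument for no underbidding in~\cite{FS} varies the competing bids on one item and holds those on all other items fixed, whereas an opponent may vary them together. These observations leave open whether the guarantees describe rational play. For all one knew, every market could have a sensible equilibrium with high welfare.

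To settle this, we assume as little as possible. Call a bidder \emph{null} if her value for every set is zero. The \emph{no shill bidding} condition says only that null bidders bid zero. It follows from any refinement that excludes weakly dominated strategies.

\vspace{0.1in}
\noindent\textbf{Main Question.} \emph{Do the welfare guarantees of S2PA survive, at least in the best equilibrium, when we assume only that null bidders stay out?}

\subsection{Our Contribution}

\paragraph{Unit-demand and additive valuations}
The answer is no. We add rare types to Example~\ref{ex:intro} so that hoarding becomes the only rational behavior.

\vspace{0.1in}
\noindent\textbf{Theorem [unit-demand and additive valuations, NSB]:}
For every $m\ge3$ there is a market with $m$ items and unit-demand and additive bidders, in which an NSB equilibrium exists and every NSB equilibrium obtains at most a $21/(m-2)$ fraction of the optimal welfare. With any sufficiently small positive reserve price, equilibria exist and all of them obey this bound (Theorem~\ref{thm:main}, with $q=1/m$).
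\vspace{0.1in}

The prior of this market is \emph{rich}. Roughly, values are bounded, every bidder may be null, and every value of every item is possible for at least four additive bidders (Definition~\ref{def:rich}). Any bounded prior with at least four bidders becomes rich after an arbitrarily small perturbation. For rich XOS priors every NSB equilibrium obtains a $1/(m+1)$ fraction, so the linear loss is tight.

\paragraph{XOS valuations}
The loss has a single cause: one bidder is nearly certain to win an item. The \emph{market share} $s$ of an equilibrium is the largest probability, over bidders $i$ and items $j$, that $i$ is the unique highest bidder on $j$. Unlike overbidding and underbidding, it can be measured from bids alone.

\vspace{0.1in}
\noindent\textbf{Theorem [XOS valuations, no reserve]:}
\begin{itemize}
\item Every equilibrium obtains a $(1-1/e)(1-s)$ fraction of the optimal welfare (Theorem~\ref{thm:xos}).
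\item Over markets in which every bidder is null with probability at least $q\le1/2$, the BPoA and the BPoS under NSB are both exactly $q$ (Corollary~\ref{cor:exact}).
\end{itemize}

We also consider \emph{item-symmetric} equilibria, in which the $n$ bids on each item are identically distributed. They include all symmetric equilibria of i.i.d.\ bidders. With no further assumption, they obtain the guarantees of S1PA: $1-1/e$ for XOS valuations and $1/2$ for subadditive valuations.

\paragraph{Unit-demand valuations}
With a rich prior and only additive bidders, every NSB equilibrium is efficient. With only unit-demand bidders, the loss is at most sublogarithmic. So the linear loss needs both kinds of bidders.

\vspace{0.1in}
\noindent\textbf{Theorem [unit-demand valuations, NSB, no reserve]:}
If the prior is rich, every NSB equilibrium obtains an $\Omega(1/\sqrt{\log m})$ fraction of the optimal welfare (Theorem~\ref{thm:ud}).
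\vspace{0.1in}

We do not know whether this can be improved to a constant. Table~\ref{tbl:new} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Valuations} & \textbf{Condition} & \textbf{Fraction of optimal welfare}\\
\hline
unit-demand and additive; XOS & NSB, rich prior & BPoA and BPoS are $\Theta(1/m)$\\
unit-demand & NSB, rich prior & $\Omega(1/\sqrt{\log m})$\\
XOS & NSB, null w.p.\ $\ge q$, $q\le\frac12$ & BPoA and BPoS equal $q$\\
XOS & market share $s$ & at least $(1-1/e)(1-s)$\\
XOS & item-symmetric & BPoA equals $1-(1-1/n)^n$\\
subadditive & item-symmetric & at least $1/2$\\
\hline
\end{tabular}
\caption{New results for S2PA with no reserve. No row assumes NOB, iNUB or sNUB.}
\label{tbl:new}
\end{table}

\paragraph{Equilibrium existence}
We construct an equilibrium of our main market, so the negative result is not vacuous. On the other hand, for large $m$ and no reserve, that market has no equilibrium satisfying NOB, iNUB or sNUB (Corollary~\ref{cor:empty}). The S2PA guarantees in Table~\ref{tbl:old} are correct, but they say nothing about it. Our positive results apply to whatever equilibria exist; we do not prove a general existence theorem for continuous bids.

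\paragraph{S1PA vs.\ S2PA}
Under the assumptions of~\cite{FS}, S2PA has the better guarantee. Under dominance alone the comparison is reversed. In our market, any equilibrium of S1PA has $\Omega(m)$ times the welfare of any equilibrium of S2PA in undominated strategies.

\subsection{Our Techniques}

\paragraph{Forcing the bad outcome}
For a single item with at least three bidders, Blume and Heidhues~\cite{BH04} showed that an effective reserve price makes the Vickrey equilibrium unique. An argument in their spirit shows that, under NSB and a rich prior, additive bidders are truthful. Rare additive types then let us design the correlation between prices. A shopper sees an intermediate price on an item almost only when its substitute is free, so she bids very little. The hoarder sees a high price on an item almost only when all other items are out of reach, so he bids high everywhere. The shoppers' low bids make this insurance cheap.

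Using rare types with dominant strategies to select an outcome is a familiar idea~\cite{KM97,WY07}. Feldman, Lucier and Syrgkanis~\cite{FLS13} showed that mixing unit-demand and additive bidders causes a linear loss in the worst equilibrium of \emph{sequential} first price auctions. The price of stability of a single first price auction was determined by Jin and Lu~\cite{JL23}.

\paragraph{Revenue from competition}
Feldman and Shabtai use no underbidding to bound the revenue from below. We get such a bound from independence. At a price level $t$, if nobody bids above $t$ then a deviating bidder gains, and if two bidders do then the seller gains. Only a \emph{lone} bid above $t$ is wasted, and a lone bid is very likely only if it usually comes from the same bidder. This is related to revenue covering~\cite{HHT14}, which fails for the second price rule in general. Random participation was used for limit results on large markets in~\cite{FILRS16}; our bounds hold for every market size.

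For unit-demand bidders we bound the amount of overbidding directly. An opponent cannot afford to beat a bidder's high bids on many items of similar price. By independence, the bidder then rarely loses many of them at once, so her insurance bids decay exponentially.

\section{Preliminaries}

\subsection{Auctions}

Each of $n\ge2$ bidders has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. The valuations are drawn independently from a commonly known prior. We write $v_i(j)=v_i(\{j\})$ and $v_i(T\mid S)=v_i(S\cup T)-v_i(S)$.

Bidder $i$ submits a bid $b_{ij}\ge0$ on each item $j$. We allow a common reserve price $r\ge0$, and \textbf{$r=0$ unless stated otherwise}. An item is sold to its highest bidder if her bid is at least $r$. Ties are broken by a fixed, arbitrary priority order for each item. The price that bidder $i$ faces on item $j$ is
\[
p_{ij}=\max\Big\{r,\ \max_{\ell\ne i}b_{\ell j}\Big\}.
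\]
If she wins the set $S_i$, her utility is $v_i(S_i)-\sum_{j\in S_i}p_{ij}$. We write $B_j=\max_i b_{ij}$.

Strategies may be randomized, and the pairs $(v_i,b_i)$ are independent across bidders. A strategy profile is a BNE, or simply an \emph{equilibrium}, if almost surely each $b_i$ maximizes the expected utility of a bidder with valuation $v_i$ against the other strategies. We denote the expected welfare, revenue and total utility by $W$, $\Rev$ and $U$. Thus $W=U+\Rev$. A bidder can always bid zero, so in equilibrium $U\ge0$ and $\Rev\le W$.

Let $S^*(\mathbf v)$ be an optimal allocation, and let $\OPT\in(0,\infty)$ be its expected welfare. Given a class of markets and a condition on equilibria, the BPoA is the infimum of $W/\OPT$ over the markets and their equilibria that satisfy the condition. The BPoS is the infimum, over the markets that have such an equilibrium, of the supremum of $W/\OPT$ over these equilibria.

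\subsection{Valuation Classes}

A valuation $v$ is \emph{additive} if $v(S)=\sum_{j\in S}v(j)$, and \emph{unit-demand} if $v(S)=\max_{j\in S}v(j)$. It is \emph{submodular} if $v(j\mid S)$ is nonincreasing in $S$, \emph{XOS} if it is a maximum of nonnegative additive valuations, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$. Additive and unit-demand valuations are submodular, submodular valuations are XOS, and XOS valuations are subadditive~\cite{LLN06}. The null valuation belongs to all of these classes.

\subsection{No Overbidding and No Underbidding}

A profile satisfies NOB if almost surely $\sum_{j\in S_i}b_{ij}\le v_i(S_i)$ for all $i$. Our statements also hold for weak NOB, where this is required in expectation over the opponents' bids.

A profile satisfies iNUB if almost surely there is an optimal allocation $S^*$ such that $b_{ij}\ge v_i(j\mid S_i)$ for all $i$ and all $j\in S_i^*\setminus S_i$. It satisfies sNUB if instead $\sum_{j\in S_i^*\setminus S_i}b_{ij}\ge v_i(S_i^*\setminus S_i\mid S_i)$ for all $i$.

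\begin{theorem}[\cite{CKS16,FS}]\label{thm:known}
With submodular valuations, every equilibrium that satisfies NOB, iNUB or sNUB has $W\ge\OPT/2$.
\end{theorem}

The case of (weak) NOB also follows from Lemma~\ref{lem:dev} below.

\section{Auctions with Few Lone Bids}\label{sec:lone}

We start by writing the standard deviation for XOS bidders~\cite{CKS16,ST13} level by level.

\begin{lemma}\label{lem:dev}
For XOS valuations there are functions $g_{ij}\ge0$, with $\sum_i g_{ij}(t)\le1$ and $\sum_{i,j}\int_0^\infty g_{ij}(t)\,dt=\OPT$, such that every equilibrium satisfies
\begin{equation}\label{eq:dev}
U\ \ge\ \sum_{i,j}\int_0^\infty g_{ij}(t)\Pr[p_{ij}\le t]\,dt .
\end{equation}
In particular, $W\ge\OPT-\sum_j\E[B_j]$.
\end{lemma}

\begin{proof}
For each profile $\mathbf v$, choose a nonnegative additive valuation $a_i(\mathbf v)\le v_i$ that agrees with $v_i$ on the set $S_i^*(\mathbf v)$ and is zero on the other items. Let $g_{ij}(t)=\Pr[a_{ij}(\mathbf v)>t]$. For each item at most one $a_{ij}(\mathbf v)$ is positive, and $\sum_{i,j}a_{ij}(\mathbf v)$ is the optimal welfare. This gives both properties of $g$.

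Let bidder $i$ draw $\mathbf w_{-i}$ from the prior and bid $a_i=a_i(v_i,\mathbf w_{-i})$. She wins every item with $a_{ij}>p_{ij}$ and none with $a_{ij}<p_{ij}$. Her utility is therefore at least
\[
\sum_j(a_{ij}-p_{ij})^+=\sum_j\int_0^\infty\ind\{p_{ij}\le t<a_{ij}\}\,dt .
\]
Since $a_i$ is independent of her prices, taking expectations and summing over $i$ gives~\eqref{eq:dev}. The last claim follows from $\Pr[p_{ij}\le t]\ge1-\Pr[B_j>t]$.
\end{proof}

Let $N_j(t)$ be the number of bids above $t$ on item $j$. Let $\pi_{\ell j}(t)$ be the probability that bidder $\ell$ is the only one who bids above $t$ on $j$.

\begin{definition}[\textbf{Lone-bid probability}]
The lone-bid probability of a strategy profile is $\kappa=\sup_{i,j,\,t\ge0}\sum_{\ell\ne i}\pi_{\ell j}(t)$.
\end{definition}

\begin{theorem}\label{thm:lone}
With XOS valuations, every equilibrium has $W\ge(1-\kappa)\OPT$.
\end{theorem}

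\begin{proof}
The price of item $j$ exceeds $t$ exactly when $N_j(t)\ge2$. Hence
\[
\Rev=\sum_j\int_0^\infty\Pr[N_j(t)\ge2]\,dt\ \ge\ \sum_{i,j}\int_0^\infty g_{ij}(t)\Pr[N_j(t)\ge2]\,dt .
\]
Add this to~\eqref{eq:dev}, and use $\Pr[p_{ij}\le t]+\Pr[N_j(t)\ge2]=1-\sum_{\ell\ne i}\pi_{\ell j}(t)\ge1-\kappa$.
\end{proof}

\section{Simultaneous Second Price Auctions with No Shill Bidding}\label{sec:nsb}

In this section we allow any reserve $r\ge0$.

\begin{definition}[\textbf{No shill bidding (NSB)}]
A strategy profile satisfies NSB if, almost surely, every null bidder bids at most $r$ on every item.
\end{definition}

For a null bidder, any bid vector that violates this is weakly dominated by the zero vector.

\begin{definition}[\textbf{Rich prior}]\label{def:rich}
A prior is rich if, for some $H<\infty$:
\begin{enumerate}
\item almost surely $v_i(j)<H$ for all $i$ and $j$;
\item every bidder is null with positive probability;
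\item for every item $j$ there are four bidders, each of whom, for every open interval $I\subseteq(0,H)$, has positive probability of holding an additive valuation with $v(j)\in I$.
\end{enumerate}
\end{definition}

The third condition can be met by valuations that are positive on a single item. These are both additive and unit-demand.

An additive bidder who bids her values obtains $\sum_j(v_i(j)-p_{ij})^+$, the largest possible utility at every price vector. So in every equilibrium, almost surely,
\begin{equation}\label{eq:expost}
\text{an additive bidder wins $j$ if $v_i(j)>p_{ij}$, and loses $j$ if $v_i(j)<p_{ij}$.}
\end{equation}

\begin{definition}[\textbf{Plain strategy}]
A strategy of bidder $i$ is plain if, almost surely and for every $j$, we have $b_{ij}\le\max\{v_i(j),r\}$, and $b_{ij}=v_i(j)$ whenever $v_i$ is additive and $v_i(j)>r$.
\end{definition}

\begin{lemma}\label{lem:plain}
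Consider an NSB equilibrium for a rich prior over subadditive valuations, with $r<H$. Then every price $p_{ij}$ lies in every open subinterval of $(r,H)$ with positive probability, and all strategies are plain.
\end{lemma}

\begin{proof}
Suppose that $\Pr[x<p_{ij}<y]=0$ for some $r\le x<y\le H$. Then no bidder $\ell\ne i$ bids in $(x,y)$ on $j$ with positive probability, because all the remaining bidders may be null and bid at most $r$.

At least three of the four bidders in Definition~\ref{def:rich} differ from $i$. Each of them, with positive probability, is additive with $v(j)\in(x,y)$. She must then bid at most $x$ or at least $y$. So two of the three choose the same side with positive probability. Consider the event, of positive probability, that both do so and everyone else is null. If both bid at most $x$, then both face a price below their value, and one of them loses. If both bid at least $y$, then one of them wins at a price above her value. Either case contradicts~\eqref{eq:expost}. This proves the first claim.

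Now suppose that $b_{ij}>x:=\max\{v_i(j),r\}$, and lower this bid to $x$. The only possible change is that the bidder loses $j$ when $p_{ij}\ge x$. She then saves $p_{ij}$, and by subadditivity her value drops by at most $v_i(j)\le x$. She gains strictly when $x<p_{ij}<b_{ij}$, which has positive probability. So $b_i$ was not a best response.

Finally, suppose that $v_i$ is additive and $v_i(j)>\max\{b_{ij},r\}$. With positive probability $p_{ij}$ lies strictly between these two numbers, contradicting~\eqref{eq:expost}.
\end{proof}

In particular, with a rich prior, additive bidders and $r=0$, every NSB equilibrium is efficient. We next show that NSB is weaker than each of the earlier assumptions.

\begin{proposition}\label{prop:weak}
For a rich prior, an equilibrium satisfies NSB in each of these cases: (a) $r>0$; (b) $r=0$ and it satisfies NOB or weak NOB; (c) $r=0$ and it satisfies iNUB or sNUB.
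\end{proposition}

\begin{proof}
Suppose that NSB fails. Then for some $i$, $j$ and $y>r$, with positive probability bidder $i$ is null and bids more than $y$ on $j$.

With positive probability this happens while everyone is null. Hence some null bidder wins $j$ with a bid above $r$ with positive probability. In case (a) her expected utility is negative, which is impossible. In case (b) she violates NOB, also in expectation.

In case (c), take a bidder $\ell\ne i$ from Definition~\ref{def:rich}. With positive probability, $i$ is null and bids more than $y$ on $j$, bidder $\ell$ is additive with $0<v_\ell(j)<y$, and everyone else is null. By~\eqref{eq:expost}, bidder $\ell$ loses $j$, although every optimal allocation gives $j$ to her. Under iNUB or sNUB she must place a positive bid on some item that she loses. The winner of that item is null and pays a positive price. So some null bidder has negative expected utility, which is impossible.
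\end{proof}

\section{S2PA with Unit-Demand and Additive Valuations}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $m\ge3$ and $q\in(0,1/2]$ there are a market with $m$ items and a number $r_0>0$ with the following properties. The prior is rich, each bidder is always unit-demand or always additive, and each bidder is null with probability at least $q$. For every reserve $r\in[0,r_0)$:
\begin{enumerate}
\item there is a pure NSB equilibrium, in which $b_{ij}\le v_i(j)$ always;
\item every NSB equilibrium has $W\le\big(q+\frac{20}{m-2}\big)\OPT$.
\end{enumerate}
If $0<r<r_0$, then every equilibrium satisfies NSB, and hence obeys this bound.
\end{theorem}

\subsection{The Market}

Let $k=\lfloor(m-1)/2\rfloor$. The items are a spare item $0$, $k$ disjoint pairs, and one leftover item if $m$ is even. Set
\[
\rho=\frac qm,\qquad \eta=\frac{\rho}{20},\qquad \eps=\frac{\eta}{10m},\qquad \theta=\frac{\rho\eps^2}{100m},\qquad \delta=16\theta,\qquad r_0=\theta^4 .
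\]
Note that $r_0<\delta$, $2\delta<\eps$ and $\eta+\theta<0.01$. We use two kinds of random additive valuations. In each, an item $j$ is first chosen uniformly from all $m$ items.
\begin{itemize}
\item A \emph{local} valuation on $j$ has a value uniform in $(0,6)$ for $j$, and $0$ for every other item.
\item A \emph{sweeping} valuation with discounted item $j$ has a value uniform in $[2,3]$ for $j$, and $5$ for every other item.
\end{itemize}
There are $k+4$ bidders.
\begin{itemize}
\item The \emph{hoarder} is null with probability $q$ and local with probability $\rho$. Otherwise he is \emph{regular}, with value $4$ for every nonempty set.
\item Each pair has one \emph{shopper}, who is null with probability $q$. Otherwise she is \emph{regular}, with value $1$ for every set that meets her pair and $0$ for other sets.
\item Each of three \emph{dealers} is sweeping with probability $\eta$, local with probability $\theta$, and null otherwise.
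\end{itemize}
The hoarder and the shoppers are unit-demand, and the dealers are additive. The prior is rich with $H=6$, because the hoarder and the dealers may be local. All three dealers are null with probability more than $1/2$.

\subsection{Every Equilibrium Is Inefficient}

Fix $r\in[0,r_0)$. In the next three lemmas, $b$ is a bid vector of the bidder under discussion and $p_j$ is the price that this bidder faces on $j$. We use the following observation twice: raising one bid to $r_0$ reduces utility by at most $r_0$, since valuations are monotone.

First, the hoarder avoids intermediate bids.

\begin{lemma}\label{lem:B}
Suppose that the hoarder's opponents use plain strategies. If $b_j\in(2\delta,2)$ for a paired item $j$, then $b$ is not a best response for the regular hoarder.
\end{lemma}

\begin{proof}
Replace $b_0$ by $\max\{b_0,r_0\}$, at a cost of at most $r_0$. Then lower $b_j$ to $\delta$. Let $L$ be the event that he wins $j$ with the bid $b_j$ but not with $\delta$.

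On $L$ we have $\delta\le p_j<2$. So he saves at least $\delta$, and no dealer is sweeping. Unless some dealer is local on item $0$, all opponents bid at most $r$ on that item. He then wins it and loses no value. In any case he loses value at most $4$.

A dealer who is local on item $0$ bids at most $r<\delta$ on $j$, just as a null dealer does. The conditional probability of $L$ is therefore the same in these two cases. So for each dealer $d$,
\[
\Pr[L\text{ and $d$ is local on }0]=\frac{\theta}{m}\Pr[L\mid d\text{ is null}]\le\frac{2\theta}{m}\Pr[L].
\]
The expected gain from lowering $b_j$ is thus at least $(\delta-24\theta/m)\Pr[L]\ge8\theta\Pr[L]$.

The event $L$ occurs if the shopper of $j$ is null, the first dealer is local on $j$ with a value in $(\delta,2\delta)$, and the other dealers are null. Hence
\[
\Pr[L]\ge q\cdot\frac\theta m\cdot\frac\delta6\cdot\frac12>\rho\theta^2 .
\]
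The gain exceeds $8\rho\theta^3>r_0$, so the two changes together are a strict improvement.
\end{proof}

Next, the shoppers bid almost nothing.

\begin{lemma}\label{lem:C}
Suppose that a shopper's opponents use plain strategies, and that the regular hoarder almost surely has no bid in $(2\delta,2)$ on a paired item. If $b_j\in(2\eps,1]$ for an item $j$ of her pair, then $b$ is not a best response for the regular shopper.
\end{lemma}

\begin{proof}
Let $j'$ be the other item of her pair. Replace $b_{j'}$ by $\max\{b_{j'},r_0\}$, at a cost of at most $r_0$. Then lower $b_j$ to $\eps$. Let $L$ be the event that this makes her lose $j$. On $L$ we have $\eps\le p_j\le1$, so she saves at least $\eps$ and no dealer is sweeping.

Suppose that $L$ occurs and no dealer is local. Then all dealers are null, so $p_j$ is the hoarder's bid. The regular hoarder does not bid in $[\eps,1]$ on $j$, so the hoarder is local on $j$. Consequently all opponents bid at most $r$ on $j'$. She wins $j'$ and loses no value. Some dealer is local with probability at most $3\theta$, so her expected loss of value is at most $3\theta$.

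The event $L$ occurs if the hoarder is local on $j$ with a value in $(\eps,2\eps)$ and all dealers are null. Her expected saving is therefore at least
\[
\eps\cdot\frac\rho m\cdot\frac\eps6\cdot\frac12=\frac{100\,\theta}{12}>3\theta+r_0.\qedhere
\]
\end{proof}

Against such low bids, the hoarder strictly prefers to bid high on everything.

\begin{lemma}\label{lem:D}
Suppose that the hoarder's opponents use plain strategies, and that almost surely all bids of shoppers are at most $2\eps$. If $b\in[0,4]^m$ and $b_j<2$ for some item $j$, then raising $b_j$ to $4$ strictly increases the regular hoarder's expected utility.
\end{lemma}

\begin{proof}
His utility changes only on the event $G$ that the raise makes him win $j$.

Suppose that $G$ occurs and some dealer is sweeping. Since $p_j\le4$, her discounted item is $j$. She bids $5$ on every other item, so the hoarder wins nothing else and gains $4-p_j\ge0$. With probability at least $\eta/(2m)=5\eps$, the first dealer is sweeping with discounted item $j$ and the other dealers are null. In that case $p_j\in[2,3]$, so $G$ occurs and he gains at least $1$.

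If no dealer is sweeping, the raise costs him at most $2\eps$ when no dealer is local, and at most $4$ otherwise. His expected gain is thus at least $5\eps-2\eps-12\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is proved in Appendix~\ref{app:exist}, and the last sentence is Proposition~\ref{prop:weak}(a).

For part 2, fix an NSB equilibrium. All strategies are plain by Lemma~\ref{lem:plain}. By Lemma~\ref{lem:B}, the regular hoarder has no bid in $(2\delta,2)$ on a paired item. By Lemma~\ref{lem:C} and plainness, all bids of shoppers are at most $2\eps$. By Lemma~\ref{lem:D}, the regular hoarder bids at least $2$ on every item.

So a shopper obtains value only if she is regular and the hoarder is not. The shoppers contribute at most $k(1-q)(q+\rho)\le q(1-q)k+1/4$ to $W$. The hoarder contributes at most $4$. The dealers contribute at most $3(5m\eta+3\theta)<1/2$. Hence $W\le q(1-q)k+5$.

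Giving each shopper her pair shows that $\OPT\ge(1-q)k\ge k/2$. Therefore $W/\OPT\le q+10/k\le q+20/(m-2)$.
\end{proof}

\begin{corollary}\label{cor:empty}
If $q+20/(m-2)<1/2$, then with no reserve this market has no equilibrium that satisfies NOB, weak NOB, iNUB or sNUB.
\end{corollary}

\begin{proof}
Such an equilibrium would satisfy NSB by Proposition~\ref{prop:weak}. It would have $W<\OPT/2$ by Theorem~\ref{thm:main}, contradicting Theorem~\ref{thm:known}.
\end{proof}

\paragraph{Remarks}
(1) In each of Lemmas~\ref{lem:B}--\ref{lem:D}, the better bid depends only on $b$. So for $r=0$ the conclusion needs no equilibrium reasoning. Strategies that are not plain are weakly dominated, and after they are removed, three rounds of strict dominance force the bad outcome.

(2) The shoppers can be merged into one bidder, who is null with probability $q$ and otherwise values a set by the number of pairs that it meets. The proofs are unchanged, since her utility is a sum over pairs. This gives the same loss with five submodular bidders.

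(3) For $r=0$, NSB cannot be dropped. Let each shopper bid $7$ on both her items even when she is null, let the hoarder always bid $7$ on the unpaired items, and let all other bids be $0$. This is an equilibrium with $W\ge(1-q)k$. For small $q$ and large $m$, then, this market does have good equilibria, but all of them use dominated bids.

\section{S2PA with Unit-Demand Valuations}\label{sec:ud}

\begin{theorem}\label{thm:ud}
There is an absolute constant $c>0$ such that, for $m\ge2$ and every rich prior over unit-demand valuations, every NSB equilibrium has $W\ge c\cdot\OPT/\sqrt{\log m}$.
\end{theorem}

Fix such an equilibrium, and let $P_j=\E[B_j]$. By Lemma~\ref{lem:plain}, prices have full support and $b_{ij}\le v_i(j)<H$. In particular, $0<P_j\le W$.

An \emph{offer} on item $j$ is a pair $(x,i)$ of an amount and a bidder. Offers are totally ordered by amount and then by priority, and a larger offer \emph{beats} a smaller one. Let $Z_j$ be the winning offer. Define a measure on offers by
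\[
\mu_j(A)=\E\big[B_j\ind\{Z_j\in A\}\big].
\]
Its total mass is $P_j$. The offer $(x,i)$ is \emph{strong} if bidding $x$ wins $j$ for bidder $i$ with probability at least $1/2$, and \emph{weak} otherwise. Weak offers are paid for by the revenue.

\begin{lemma}\label{lem:weakoffers}
$\sum_j\mu_j(\text{weak offers})\le4\Rev$.
\end{lemma}

\begin{proof}
Fix $j$ and $t\ge0$. Let $x_\ell=\Pr[b_{\ell j}>t]$, $y_i=\Pr[p_{ij}\le t]$ and $I=\{i:y_i<1/2\}$. A bidder who has a weak offer with an amount above $t$ belongs to $I$. Hence
\[
\Pr[Z_j\text{ is weak},\ B_j>t]\le\Pr[N_j(t)\ge2]+\sum_{i\in I}x_iy_i .
\]
For $i\in I$ with $y_i>0$, the probability that exactly one opponent of $i$ bids above $t$ is
\[
y_i\sum_{\ell\ne i}\frac{x_\ell}{1-x_\ell}\ \ge\ y_i\ln\frac1{y_i}\ \ge\ y_i\ln2 .
\]
Multiplying by $x_i$ and summing gives $\ln2\cdot\sum_{i\in I}x_iy_i\le2\Pr[N_j(t)=2]$. Since $1+2/\ln2<4$, the lemma follows by integrating over $t$ and summing over $j$.
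\end{proof}

The next two lemmas show that many offers are expensive to beat, and that a unit-demand bidder beats few expensive offers.

\begin{lemma}\label{lem:deep}
Let $\nu\le\mu_j$ be a measure of total mass $w$. There is a set $D$ of offers with $\nu(D)\ge w/2$ and the following property. If $(x,i)\in D$ and $\ell\ne i$, then any bid of $\ell$ that beats $(x,i)$ gives $\ell$ an expected payment of at least $w/4$ on item $j$.
\end{lemma}

\begin{proof}
Let $A(z,\ell)$ be the set of offers $z'\le z$ that belong to bidders other than $\ell$. Put $z=(x,i)$ in $D$ if $\nu(A(z,\ell))\ge w/4$ for all $\ell\ne i$.

If $Z_j\in A(z,\ell)$, then $Z_j$ is the best offer among the opponents of $\ell$, and $p_{\ell j}=B_j$. So a bid of $\ell$ that beats $z$ has expected payment at least $\mu_j(A(z,\ell))\ge\nu(A(z,\ell))$. This gives the stated property.

If $z=(x,i)\notin D$, then $\nu(A(z,\ell))<w/4$ for some $\ell\ne i$, and $A(z,\ell)$ contains all offers of $i$ up to $z$. Taking the supremum over such $z$ shows that the offers of any one bidder outside $D$ have measure at most $w/4$.

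Now take any $z\notin D$ and the corresponding $\ell$. Each offer outside $D$ that is at most $z$ either lies in $A(z,\ell)$ or belongs to $\ell$. So these offers have measure at most $w/2$. Taking the supremum over $z\notin D$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:few}
In a best response, a bidder's total expected payment on a nonempty set $O$ of items is at most $\max_{j\in O}P_j$.
\end{lemma}

\begin{proof}
She could bid $H$ on her most valuable item $j\in O$ and $0$ on the rest of $O$, keeping her other bids. She would always win $j$, so her value would not drop. Her expected payment on $O$ would be at most $P_j$.
\end{proof}

The key step is that a bidder who is never beaten on many items by one opponent has little need for insurance.

\begin{lemma}\label{lem:decay}
Let $b$ be a best response of bidder $i$ with valuation $v$, and let $V$ be her expected value under $b$. Let $J$ be a set of items on which her offers are strong. Suppose that almost surely no single opponent beats her on more than $C\ge1$ items of $J$. List $J$ as $j_0,j_1,\dots$ in nonincreasing order of $v(j)$. Then
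\[
b_{j_d}\le23\,V e^{-d/(17C)}\qquad\text{for every }d .
\]
\end{lemma}

\begin{proof}
Fix $j=j_d$ with $b_j>0$. Let $Y_\ell\le C$ be the number of the items $j_0,\dots,j_{d-1}$ on which opponent $\ell$ beats her. Let $Y=\sum_{\ell\ne i}Y_\ell$ and $\varphi=\Pr[Y\ge d-C]$.

For a strong offer, the probabilities $x_\ell$ that the opponents beat it satisfy $\prod_\ell(1-x_\ell)\ge1/2$, so $\sum_\ell x_\ell\le\ln2$. Hence $\E[Y]\le d\ln2$. The $Y_\ell$ are independent, and $e^{y/(3C)}\le1+(e^{1/3}-1)y/C$ for $y\in[0,C]$. By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\varphi\le\exp\left(\frac{(e^{1/3}-1)\,d\ln2}{C}-\frac{d-C}{3C}\right)\le e^{1/3}e^{-d/(17C)} .
\end{equation}

Consider lowering $b_j$ to $b_j/2$, and let $L$ be the event that this makes her lose $j$. Let $A_\ell$ be the event that $\ell$ beats the bid $b_j/2$ but not the bid $b_j$, and let $\alpha=\sum_{\ell\ne i}\Pr[A_\ell]$. Then $L$ is the event that $b_j$ wins and some $A_\ell$ occurs. Prices have full support, so $\alpha>0$. Conditioned on $b_j$ winning, the events $A_\ell$ are still independent and their probabilities do not decrease. Therefore
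\[
\Pr[L]\ge\tfrac12(1-e^{-\alpha})\ge\tfrac14\min\{1,\alpha\}.
\]

On $L$ she saves at least $b_j/2$. She loses value at most $v(j)$, and loses none unless $Y\ge d$, since otherwise she wins one of $j_0,\dots,j_{d-1}$. If $Y\ge d$, then $Y-Y_\ell\ge d-C$, and $Y-Y_\ell$ is independent of $A_\ell$. A union bound gives $\Pr[L,\ Y\ge d]\le\alpha\varphi$. This probability is also at most $\varphi$.

As $b$ is a best response,
\[
\frac{b_j}{2}\cdot\frac14\min\{1,\alpha\}\le v(j)\min\{1,\alpha\}\,\varphi ,
\]
so $b_j\le8v(j)\varphi$. Her offer on $j$ is strong, so $v(j)\le2V$. The claim follows from~\eqref{eq:chernoff} and $16e^{1/3}<23$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ud}]
\emph{Step 1: $\sum_jP_j=O(W\log m)$.}
Fix $P>0$ and consider the class of items with $P_j\in(P/2,P]$. For each of them, obtain $D_j$ from Lemma~\ref{lem:deep} with $\nu=\mu_j$.

Given a bidder and a best response with expected value $V$, let $J$ be the set of items in the class on which her offer is strong and lies in $D_j$. An opponent who beats her on a set $O\subseteq J$ has expected payment at least $|O|P/8$ on $O$. By Lemma~\ref{lem:few}, almost surely $|O|\le8$. Lemma~\ref{lem:decay} then shows that her bids on $J$ sum to $O(V)$.

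Take expectations and sum over the bidders. The strong offers in the sets $D_j$ have total $\mu_j$-mass $O(W)$ over the class. The weak offers have total mass at most $4W$, by Lemma~\ref{lem:weakoffers}. Since $\mu_j(D_j)\ge P_j/2$, the $P_j$ in the class sum to $O(W)$. Now $\lceil\log_2m\rceil$ classes cover the range $(W/m,W]$, and the items with $P_j\le W/m$ contribute at most $W$.

\medskip
\emph{Step 2: medians.}
Let $K=\sqrt{\log_2m}$ and let $t_j$ be a median of $B_j$. We show that $\sum_jt_j=O(KW)$. By Step 1, the items with $t_j<P_j/K$ contribute $O(KW)$. Let $\mathcal J$ be the set of the other items. For $j\in\mathcal J$, apply Lemma~\ref{lem:deep} to
\[
\nu_j(A)=t_j\Pr[Z_j\in A,\ B_j\ge t_j].
\]
This measure is at most $\mu_j$ and has mass at least $t_j/2$. We obtain a set $D_j$ with $\nu_j(D_j)\ge t_j/4$, whose offers cost at least $t_j/8$ to beat. We may remove from $D_j$ all offers with amounts below $t_j$, since they have $\nu_j$-measure zero.

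Fix again a bidder and a best response with expected value $V$. For each integer power $T$ of $2$, let $J_T$ be the set of items $j\in\mathcal J$ with $t_j\in(T/2,T]$ on which her offer is strong and lies in $D_j$. Each of these offers costs at least $T/16$ to beat, and $P_j\le KT$ on $J_T$. By Lemma~\ref{lem:few}, we can apply Lemma~\ref{lem:decay} to $J_T$ with $C=16K$.

All her bids on $J_T$ exceed $T/2$. So $J_T$ is empty if $T>46V$, and otherwise $|J_T|\le1+17C\ln(46V/T)$. Hence
\[
\sum_T\sum_{j\in J_T}t_j\le\sum_{T\le46V}T\Big(1+17C\ln\frac{46V}{T}\Big)=O(KV).
\]
Taking expectations and summing over the bidders, the strong offers in the sets $D_j$ have total $\nu_j$-mass $O(KW)$. The weak offers have total mass at most $4W$. Thus $\sum_{j\in\mathcal J}t_j/4=O(KW)$.

\medskip
\emph{Step 3: welfare.}
For $t\ge t_j$ we have $\Pr[p_{ij}\le t]\ge1/2$. By Lemma~\ref{lem:dev},
\[
W\ge\frac12\sum_{i,j}\int_{t_j}^\infty g_{ij}(t)\,dt\ge\frac12\Big(\OPT-\sum_jt_j\Big).
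\]
Together with Step 2, this gives $\OPT=O(KW)$.
\end{proof}

\section{S2PA with XOS Valuations}\label{sec:xos}

Recall that the market share of a profile is $s=\max_{i,j}\Pr[b_{ij}>p_{ij}]$. A profile is item-symmetric if $b_{1j},\dots,b_{nj}$ are identically distributed for each $j$. We use the following inequality, proved in Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
Given finitely many independent events, let $\pi_\ell$ be the probability that the $\ell$-th event occurs and no other does. Then $\sum_\ell\pi_\ell\le\frac1e+(1-\frac1e)\max_\ell\pi_\ell$.
\end{lemma}

\begin{theorem}\label{thm:xos}
Consider any equilibrium of S2PA with XOS valuations.
\begin{enumerate}
\item[(a)] $W\ge(1-1/e)(1-s)\OPT$.
\item[(b)] If it satisfies NSB and every bidder is null with probability at least $q\le1/2$, then $W\ge q\cdot\OPT$.
\item[(c)] If it is item-symmetric, then $W\ge(1-(1-1/n)^n)\OPT$.
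\item[(d)] If it satisfies NSB and the prior is rich, then $W\ge\OPT/(m+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a)--(c) we bound $\kappa$ and apply Theorem~\ref{thm:lone}. Fix $j$ and $t\ge0$, and let $x_\ell=\Pr[b_{\ell j}>t]$.

(a) A lone bidder above $t$ is the unique highest bidder, so $\pi_{\ell j}(t)\le s$. Lemma~\ref{lem:ineq} gives $\kappa\le1/e+(1-1/e)s$.

(b) Here $x_\ell\le1-q$ for all $\ell$. The probability $\Pr[N_j(t)=1]$ is multilinear in $x$, so it is maximized at a vertex of $[0,1-q]^n$. At a vertex with $h\ge1$ nonzero coordinates it equals $h(1-q)q^{h-1}$. This is at most $1-q$, because $q\le1/2$. So $\kappa\le1-q$.

(c) All $x_\ell$ equal some $x$, and $\sum_{\ell\ne i}\pi_{\ell j}(t)=(n-1)x(1-x)^{n-1}\le(1-1/n)^n$.

(d) By Lemma~\ref{lem:plain}, $B_j$ is at most the winner's value for $j$. So $\E[B_j]\le W$, and Lemma~\ref{lem:dev} gives $W\ge\OPT-mW$.
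\end{proof}

Combining parts (b) and (d) with Theorem~\ref{thm:main} determines the worst case.

\begin{corollary}\label{cor:exact}
Consider NSB equilibria, and either XOS bidders or bidders who are each unit-demand or additive.
\begin{enumerate}
\item For $q\in(0,1/2]$, over markets in which every bidder is null with probability at least $q$, the BPoA and the BPoS both equal $q$.
\item Over markets with $m$ items and a rich prior, the BPoA and the BPoS are both $\Theta(1/m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:xos}(b) and (d). For the upper bounds, use Theorem~\ref{thm:main} with $m\to\infty$ and with $q=1/m$, respectively.
\end{proof}

The NSB equilibria in Theorem~\ref{thm:main} have $s\le1-q$, so the factor $1-s$ in part (a) is necessary. The next example shows that part (c) is tight and that the factor $1-1/e$ in part (a) is necessary. It uses the market that Christodoulou et al.~\cite{CKST16} constructed for S1PA.

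\begin{example}
The items are the points of $[n]^n$. The value of bidder $i$ for a set is the number of lines in direction $i$ that it meets, which is submodular. Assigning each point according to the sum of its coordinates modulo $n$ gives welfare $n^n$, which is optimal.

Let bidder $i$ pick $h\in[n]$ uniformly, bid $1$ on the points whose $i$-th coordinate is $h$, and bid $0$ elsewhere. On each line in direction $i$, her price is either $0$ everywhere or $1$ everywhere. Her utility from the line is at most $1$ in the first case and at most $0$ in the second, and her bid attains these bounds. So this is an item-symmetric equilibrium, with $s\le1/n$.

Each point with a positive bid adds $1$ to the welfare. A point with no positive bid adds nothing, since its winner already holds another point on that line. Hence $W=n^n-(n-1)^n$.
\end{example}

\paragraph{Remark}
The proofs of parts (a)--(c) do not use the tie-breaking rule. They also apply when bids are multiples of $\gamma>0$: rounding down the deviation in Lemma~\ref{lem:dev} weakens the bounds by at most $m\gamma$. With finitely many types and bids, an NSB equilibrium exists by Nash's theorem, since we may fix the null types at their dominant bid.

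\section{S2PA with Subadditive Valuations}\label{sec:sa}

For item-symmetric equilibria, competition replaces NOB for subadditive valuations too. We use the idea of Feldman et al.~\cite{FFGL13} of bidding an independent copy of the prices.

\begin{theorem}
With subadditive valuations, every item-symmetric equilibrium has $W\ge\OPT/2$.
\end{theorem}

\begin{proof}
Fix a bidder $i$. Let $p$ be her price vector and let $p'$ be an independent copy of it. Let $\Rev_j$ be the expected revenue from item $j$. We first show that
\begin{equation}\label{eq:min}
\E[\min\{p_j,p'_j\}]\le2\Rev_j .
\end{equation}
Fix $t$, and let $x=\Pr[b_{ij}>t]$ and $y=1-x$. Then
\[
\Pr[p_j>t]^2=x^2\Big(\sum_{h=0}^{n-2}y^h\Big)^2\le2\sum_{h=0}^{n-2}(h+1)x^2y^h=2\Pr[N_j(t)\ge2].
\]
The last equality holds because $(h+1)x^2y^h$ is the probability that bidder $h+2$ is the second, in order of index, to bid above $t$. Integrating over $t$ gives~\eqref{eq:min}.

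Let bidder $i$ draw $\mathbf w_{-i}$ from the prior, and set $T=S_i^*(v_i,\mathbf w_{-i})$. For $\gamma>0$ consider two deviations, both zero outside $T$. On each $j\in T$, the first bids $p'_j+\gamma$ and the second bids $(p'_j-\gamma)^+$. As $\gamma\to0$, they win the sets
\[
\{j\in T:p_j\le p'_j\}\qquad\text{and}\qquad\{j\in T:p_j<p'_j\},
\]
respectively, and possibly other items at price zero.

Exchanging $p$ and $p'$ shows that the second set has the same expected value as $\{j\in T:p_j>p'_j\}$. By subadditivity, the two expected values sum to at least $\E[v_i(T)]$. By the same exchange and dominated convergence, the sum of the two expected payments tends to $\sum_j\Pr[j\in T]\,\E[\min\{p_j,p'_j\}]$.

Neither deviation is profitable. Averaging them and using~\eqref{eq:min}, the expected utility of bidder $i$ is at least
\[
\tfrac12\E[v_i(S_i^*(\mathbf v))]-\sum_j\Pr[j\in S_i^*(\mathbf v)]\,\Rev_j .
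\]
Summing over $i$ gives $U\ge\OPT/2-\Rev$.
\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let every null, local and sweeping type bid its item values. This is a dominant strategy. For the regular types it suffices to consider bids with $b_{ij}\le v_i(j)$, since lowering a larger bid to $v_i(j)$ never hurts. We choose the shoppers' bids first and then the hoarder's.

\medskip
\emph{Shoppers.} A regular shopper bids some $\beta\in[0,1]^2$ on her pair and $0$ elsewhere. Assume that the other shoppers bid $0$ on her pair and that the regular hoarder bids a vector in $[2,4]^m$. Her expected utility $u(\beta)$ does not depend on that vector, because she wins nothing when the hoarder is regular. No opponent's bid on her pair has an atom in $(0,1]$. We claim that $u$ attains its maximum.

If $r>0$, then bids below $r$ are equivalent to $0$, and $u$ is continuous on the compact set $(\{0\}\cup[r,1])^2$. So the maximum is attained.

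If $r=0$, let $\bar u$ be her expected utility when she wins all ties. Then $\bar u$ is continuous on $[0,1]^2$, and $\bar u\ge u$, with equality on $(0,1]^2$. It suffices to show that a maximizer of $\bar u$ has no zero coordinate.

Suppose that $\beta_j=0$, and raise this bid to a small $t>0$. The outcome changes only if $p_j\in(0,t]$, which has probability $O(t)$. So her expected payment grows by $O(t^2)$. Her value never drops, and it grows by $1$ on the following event: the first dealer is local on $j$ with a value in $(0,t)$, the second dealer is local on the other item of the pair with a value above $1$, and the third dealer and the hoarder are null. This event has probability $\Omega(t)$. So the raise strictly increases $\bar u$ for small $t$, which proves the claim.

Let each regular shopper bid a maximizer of her function $u$. By Lemma~\ref{lem:C}, both of its coordinates are at most $2\eps$.

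\medskip
\emph{Hoarder.} The hypotheses of Lemma~\ref{lem:D} now hold. Applying it to one coordinate at a time, the supremum of the regular hoarder's expected utility over $[0,4]^m$ equals its supremum over $[2,4]^m$. No opponent's bid has an atom in $[2,4]$. His expected utility is therefore continuous on $[2,4]^m$ and attains its maximum there. Let him bid a maximizer.

This bid meets the assumption under which the shoppers' bids were chosen, so every type plays a best response. The profile is pure and satisfies $b_{ij}\le v_i(j)$, and hence NSB.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:xos}}\label{app:ineq}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
By continuity we may assume that the events have probabilities $x_\ell\in(0,1)$. Let $y_\ell=x_\ell/(1-x_\ell)$ and $\Pi=\prod_\ell(1+y_\ell)$, so that $\pi_\ell=y_\ell/\Pi$. Let $y$ be the largest $y_\ell$, and let $R$ be the sum of the others. The claim is equivalent to
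\[
\Pi\ge y+eR .
\]
Put $\lambda=\ln(1+y)$, $c=\lambda/y$ and $A=c(1+y)=\lambda/(1-e^{-\lambda})$. By concavity of the logarithm, $\ln(1+y_\ell)\ge cy_\ell$ for every $\ell$. Hence $\Pi\ge(1+y)e^{cR}$.

If $A\ge e$, then $\Pi\ge(1+y)(1+cR)\ge y+AR\ge y+eR$.

Otherwise $\lambda<A<e$. As a function of $\lambda$, the quantity $\ln A=-\ln\int_0^1e^{-\lambda u}\,du$ is concave by H\"older's inequality. It equals $0$ at $\lambda=0$ and exceeds $1$ at $\lambda=e$. So $\ln A\ge\lambda/e$. Using $e^z\ge ez$, we obtain
\[
\Pi\ge\frac1c\,e^{cR+\ln A}\ge eR+\frac ec\ln A\ge eR+\frac\lambda c=eR+y.\qedhere
\]
\end{proof}

\end{document}
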